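# Lot Sizing with Inventory Bounds and Fixed Costs: The Convex Hull for General Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider single-item lot sizing with unlimited order quantities, upper bounds on inventory, and fixed costs on both orders and inventory. Atamtürk and Küçükyavuz (2005) formulated this problem as a linear program in its original variables under Wagner-Whitin nonspeculative costs. We remove the assumption on costs: one family of inequalities, indexed by real multipliers, describes the convex hull for all nonnegative demands and finite bounds. For costs that avoid a certain pattern of three periods, a class properly containing the Wagner-Whitin costs, we give a linear program with closed-form coefficients. In general, multipliers of arbitrary ratio are unavoidable. Every rational polytope is affinely equivalent to a section of the convex hull of some instance with unit demands and a constant inventory bound, and facets can have exponentially large coefficients.

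*Key words:* Lot sizing, inventory bounds, convex hull, facets, separation.

## 1. Introduction

In the *lot-sizing problem with bounded inventory* (LSBI), known demands for one item must be met over $n$ periods at minimum cost. Orders and inventory each incur a fixed and a linear cost. Inventory is limited in every period, while order quantities are not. This paper is about linear descriptions of the convex hull $\mathcal Q$ of the feasible solutions in the original variables.

**Motivation.** Nonspeculative costs make it optimal to order as late as possible, so the warehouse is never filled to take advantage of a low price. When prices can rise, a plan may move back and forth between full and empty inventory, and a formulation must capture both extremes. A description of $\mathcal Q$ is also what is needed when LSBI is part of a larger model, because prices on the linking constraints need not be nonspeculative.

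**Relevant literature.** Without inventory bounds, the convex hull is given by Barany et al. (1984) for linear inventory costs, and by Van Vyve and Ortega (2004) and Gade and Küçükyavuz (2011) for fixed inventory costs. In these cases the facility location formulation of Krarup and Bilde (1977), or its multicommodity version, is tight. Rardin and Wolsey (1993) project multicommodity formulations of fixed-charge networks and obtain the dicut collection inequalities.

With bounds, Love (1973) gives a polynomial algorithm, and Atamtürk and Küçükyavuz (2008) give an $O(n^2)$ algorithm. Pochet and Wolsey (1994) give a linear program for Wagner-Whitin costs without inventory fixed costs. Atamtürk and Küçükyavuz (2005) identify several classes of facets of $\mathcal Q$. Their Theorem 11 is a linear program for LSBI under Wagner-Whitin costs. Di Summa and Wolsey (2010) describe the hull of a related discrete lot-sizing set, and Atamtürk et al. (2017) give further inequalities for capacitated paths.

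The strongest earlier result for general costs is the tight shortest path formulation of Wolsey (2017), which has $O(n^2)$ variables and constraints. It already implies polynomial separation and, through Farkas' lemma, an implicit description of $\mathcal Q$. We are not aware of an earlier work that exhibits a complete family of inequalities for $\mathcal Q$ or determines how complicated its facets can be.

**Outline.** Section 2 introduces the model. Section 3 develops *interval inequalities* for linear inventory costs. Section 4 extends them to fixed inventory costs and proves that they describe $\mathcal Q$ (Theorem 4). They differ from dicut collection inequalities in one respect: a sum of positive terms is replaced by a largest sum of consecutive terms. Section 4 also gives a closed-form linear program for *conflict-free* costs (Theorem 6). Each of these two theorems extends Theorem 11 of Atamtürk and Küçükyavuz (2005). Section 5 shows that the facets can have arbitrary coefficient ratios (Theorem 8 and Corollary 9), with the construction given in the Appendix. Section 6 concludes.

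## 2. Lot sizing with bounded inventory

Let $y_t$ and $i_t$ be the order quantity and ending inventory in period $t$, and let $x_t$ and $z_t$ be their fixed-charge variables. We write $[k,\ell]=\{k,\dots,\ell\}$ for sets of indices, and $x(S)=\sum_{t\in S}x_t$. The problem is

$$
\begin{aligned}
\text{(LSBI)}\quad \min\ &\sum_{t=1}^n(f_tx_t+p_ty_t)+\sum_{t=0}^n(g_tz_t+h_ti_t)\\
\text{s.t. }\ &i_{t-1}+y_t-i_t=d_t,\quad 0\le y_t\le(d_t+u_t)x_t,\quad x_t\in\{0,1\}, &&t\in[1,n],\\
&0\le i_t\le u_tz_t,\quad z_t\in\{0,1\}, &&t\in[0,n].
\end{aligned}
$$

A feasible solution is called a *plan*. The convex hull of the plans is $\mathcal Q$, and $\mathcal P$ is its face $z=1$. Costs may have any sign.

**Assumptions.**

- **(A1)** The $d_t$ and $u_t$ are nonnegative rationals, not all zero.
- **(A2)** $u_{t-1}\le d_t+u_t$ for $t\in[1,n]$.

Assumption (A2) can always be enforced by lowering $u_{t-1}$, which changes no plan.

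**Notation.** Let $L_t=d_1+\dots+d_t$ and $U_t=L_t+u_t$ for $t\in[0,n]$. Let $H=U_n$, $L_{-1}=0$ and $L_{n+1}=U_{n+1}=H$. Both sequences are nondecreasing. We treat the two boundary inventories as orders by setting
$$y_0=i_0,\qquad y_{n+1}=u_n-i_n,\qquad x_0=x_{n+1}=1 .$$
Put $Y_t=y([0,t])$ and $Y_{-1}=0$. The balance equations say that $i_t=Y_t-L_t$ and $Y_{n+1}=H$, so we write points as $(y,x,z)$. A plan is then a nondecreasing sequence with $L_t\le Y_t\le U_t$, together with binary $x,z$ such that $x_t=1$ if $Y_t>Y_{t-1}$, and $z_t=1$ if $Y_t>L_t$.

Up to a constant, the objective is $cy+fx+gz$, where
$$c_t=p_t+h_t+\dots+h_n\quad(t\in[0,n],\ p_0=0),\qquad c_{n+1}=0 .\tag{1}$$
The Wagner-Whitin property is $c_0\ge c_1\ge\dots\ge c_{n+1}$.

**Definition 1.** Let $0=\lambda_0<\dots<\lambda_m=H$ be the distinct values among the $L_t$ and $U_t$, so that $m\le 2n+1$. *Layer* $v\in[1,m]$ is the range $(\lambda_{v-1},\lambda_v]$, of length $\delta_v$. Its *window* is $W_v=[a_v,b_v]$, where
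$$a_v=\min\{t:U_t\ge\lambda_v\},\qquad b_v=\min\{t:L_t\ge\lambda_v\}.$$
We let $V_t=\{v:t\in W_v\}$. These are the consecutive layers lying between $L_{t-1}$ and $U_t$.

Both $a_v$ and $b_v$ are nondecreasing in $v$. This view of inventory bounds as time windows is due to Wolsey (2006); see also van den Heuvel and Wagelmans (2008).

**Example 1.** Let $n=3$, $d=(2,2,2)$ and $(u_0,\dots,u_3)=(2,3,2,2)$. The five layers have lengths $2,2,1,1,2$ and windows $[0,1],[1,2],[1,3],[2,3],[3,4]$. □

## 3. Linear inventory costs

### 3.1. Cut inequalities

For a plan, let $w_{tv}$ be the fraction of layer $v$ that lies in $(Y_{t-1},Y_t]$. Then
$$w\ge0,\qquad w_{tv}=0\ \ (t\notin W_v),\qquad \sum_tw_{tv}=1,\qquad y_t=\sum_v\delta_vw_{tv},\tag{2}$$
and $w_{tv}\le x_t$. This is the facility location relaxation. It implies the *cut inequalities*
$$y(S)\le\sum_v\delta_v\min\{1,x(S\cap W_v)\},\qquad S\subseteq[0,n+1].\tag{3}$$
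Choosing one term from each minimum gives a linear inequality. These are of the submodular type of Wolsey (1989).

**Example 1 (cont.)** Let $w_{01}=w_{45}=1$ and
$$w_{12}=w_{22}=w_{13}=w_{33}=w_{24}=w_{34}=\tfrac12,\tag{4}$$
with all other entries zero. Then $(y_0,\dots,y_4)=(2,\frac32,\frac32,1,2)$. With $x_1=x_2=x_3=\frac12$, this point satisfies every cut inequality. Note that period 2 supplies layers 2 and 4 but skips layer 3. □

### 3.2. Interval inequalities

An order in a plan cannot skip a layer. To express this, define the *ascent* of $\omega\in\mathbb R^m_+$ as
$$\operatorname{asc}(\omega)=\sum_{v=1}^m(\omega_v-\omega_{v-1})^+,\qquad \omega_0=0 .$$
The ascent is at least the largest entry, and equals it when $\omega$ is unimodal. The rows $w_t=(w_{tv})_v$ of a plan are unimodal. Hence
$$\operatorname{asc}(w_t)\le x_t,\qquad t\in[0,n+1].\tag{5}$$

Let $\mathcal I_t$ be the family of intervals in $V_t$, including the empty one, and let $\chi^I$ be the incidence vector of $I$. Formulations with one variable per interval, or per subtree, appear in Barany et al. (1986).

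**Lemma 1.** *Let $\omega\ge0$ be supported on $V_t$.*

*(a) $\operatorname{asc}(\omega)\le x_t$ if and only if $\omega=\sum_{I\in\mathcal I_t}\xi_I\chi^I$ for some $\xi\ge0$ with $\sum_I\xi_I=x_t$.*

*(b) Replacing an entry of $\omega$ by a number between that entry and an adjacent entry does not increase the ascent.*

*Proof.* (a) The ascent is sublinear and is at most 1 on each $\chi^I$, which gives sufficiency. For necessity, write $\omega$ as the integral over $\theta\ge0$ of the incidence vector of $\{v:\omega_v>\theta\}$, and split each such set into maximal intervals. An interval starts at $v$ exactly when $\omega_{v-1}\le\theta<\omega_v$. The total weight is therefore $\operatorname{asc}(\omega)$. Put the remaining weight on the empty interval.

(b) Inserting the new number between the two entries leaves the ascent unchanged. Deleting the old entry cannot increase it. □

For $c\in\mathbb R^{n+2}$ and $\pi\in\mathbb R^m$, consider the *interval inequality*
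$$\sum_{t=0}^{n+1}(c_ty_t+\alpha_tx_t)\ge\sum_v\pi_v,\qquad\text{where }\ \alpha_t=\max_{I\in\mathcal I_t}\sum_{v\in I}(\pi_v-c_t\delta_v).\tag{6}$$
Here $c$ is a free multiplier and need not be the cost vector (1).

**Proposition 2.** *Inequality (6) is valid for $\mathcal P$.*

*Proof.* For a plan, (5) and Lemma 1(a) give $\sum_v(\pi_v-c_t\delta_v)w_{tv}\le\alpha_tx_t$. Sum over $t$ and use (2). □

**Example 1 (cont.)** Take $c=(0,0,1,0,0)$ and $\pi=(0,3,0,2,0)$. The terms for period 2 are $1,-1,1$, so $\alpha_2=1$. We obtain
$$y_2+3x_1+x_2+2x_3\ge5.\tag{7}$$
At the fractional point above, the left side is $4.5$. □

## 4. Fixed costs on inventory

### 4.1. Valid inequalities

If $j<b_v$, then any part of layer $v$ ordered by period $j$ is in stock at the end of $j$. Thus every plan also satisfies
$$\sum_{t\le j}w_{tv}\le z_j,\qquad v\in[1,m],\ j\in[a_v,b_v-1].\tag{8}$$
Define
$$\rho_v(S)=\min\Big\{1,\ \ x(S\cap W_v),\ \min_{j\in[a_v,b_v-1]}\big(z_j+x(S\cap[j+1,b_v])\big)\Big\}.$$
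Constraints (2), (8) and $w_{tv}\le x_t$ give $\sum_{t\in S}w_{tv}\le\rho_v(S)$. So the following inequalities are valid for $\mathcal Q$:
$$y(S)\le\sum_v\delta_v\rho_v(S),\qquad S\subseteq[0,n+1],\tag{9}$$
$$x(W_v)\ge1,\qquad z_j+x([j+1,b_v])\ge1,\qquad v\in[1,m],\ j\in[a_v,b_v-1].\tag{10}$$

To extend (6), take further multipliers $\gamma_{jv}\ge0$, one for each constraint (8). The interval inequality becomes
$$\sum_{t=0}^{n+1}(c_ty_t+\alpha_tx_t)+\sum_{j,v}\gamma_{jv}z_j\ge\sum_v\pi_v,\qquad \alpha_t=\max_{I\in\mathcal I_t}\sum_{v\in I}\Big(\pi_v-c_t\delta_v-\sum_{j=t}^{b_v-1}\gamma_{jv}\Big).\tag{11}$$
Its validity is part of Theorem 4.

**Remark 1.** If $I$ ranged over all subsets of $V_t$, then $\alpha_t$ would be the sum of the positive terms. This would give the projection of the multicommodity relaxation, that is, inequalities of the dicut collection type of Rardin and Wolsey (1993).

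**Example 1 (cont.)** Take $c=(0,0,1,2,0)$, $\pi=(0,3,2,2,0)$ and $\gamma_{23}=2$, with the other $\gamma_{jv}$ zero. Then (11) reads
$$y_2+2y_3+3x_1+x_2+2z_2\ge7.\tag{12}$$
Now combine (4) with $x_1=x_2=z_2=\frac12$, and set the other fixed-charge variables to 1. This point satisfies (2), (8) and $w_{tv}\le x_t$, and hence (9) and (10). The left side of (12) is $6.5$. □

### 4.2. The convex hull

**Proposition 3.** *A point $(y,x,z)$ with $0\le x,z\le1$ belongs to $\mathcal Q$ if and only if some $w$ satisfies (2), (5) and (8).*

*Proof.* Let $\mathcal Q'$ be the polytope of points for which such a $w$ exists. We have seen that $\mathcal Q\subseteq\mathcal Q'$. Let $(y,x,z)$ be an extreme point of $\mathcal Q'$, choose a corresponding $w$, and put $F_{tv}=\sum_{s\le t}w_{sv}$. Then $Y_t=\sum_v\delta_vF_{tv}$. In terms of $F$, the conditions on column $v$ in (2) and (8) are:

- it is nondecreasing in $t$;
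- it equals 0 for $t<a_v$ and 1 for $t\ge b_v$;
- it is at most $z_t$ for $t<b_v$.

We first show that $F_{tv}\ge F_{t,v+1}$ for all $t$ and $v<m$. Suppose that for some $v$ the vector $\Delta_t=(F_{t,v+1}-F_{tv})^+$ is nonzero. Let $F^\vee$ and $F^\wedge$ be the componentwise maximum and minimum of columns $v$ and $v+1$. Since $a_v\le a_{v+1}$ and $b_v\le b_{v+1}$, the vector $F^\vee$ meets the three conditions for column $v$, and $F^\wedge$ meets those for column $v+1$.

Each increment $F^\vee_t-F^\vee_{t-1}$ lies between $w_{tv}$ and $w_{t,v+1}$, and the same holds for $F^\wedge$. By Lemma 1(b), replacing column $v$ by $F^\vee$ therefore preserves (5). So does replacing column $v+1$ by $F^\wedge$ instead. Both replacements keep $(x,z)$ fixed. The first changes $Y$ by $\delta_v\Delta$, and the second changes it by $-\delta_{v+1}\Delta$. This contradicts extremality.

Next we write the point as an average of plans. For $t\in[0,n]$, set $F_{t0}=1$ and $F_{t,m+1}=0$. By the first step,
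$$\mu_t(\lambda_v)=F_{tv}-F_{t,v+1},\qquad v\in[0,m],$$
is a probability distribution. It has mean $Y_t$ and is supported between $L_t$ and $U_t$. Its mass above $L_t$ is at most $z_t$.

For $t\in[1,n]$ we have $\mu_{t-1}(\lambda_v)-\mu_t(\lambda_v)=w_{t,v+1}-w_{tv}$, where $w_{t0}=w_{t,m+1}=0$. Remove the common part $\min\{\mu_{t-1},\mu_t\}$ from both distributions. Each remainder has mass $\operatorname{asc}(w_t)$. At levels $\lambda_v$ and above, the second remainder has $w_{tv}\ge0$ more mass than the first.

Leave the common part in place and match the two remainders by quantiles. This couples $\mu_{t-1}$ with $\mu_t$ so that the level never falls, and rises with probability at most $\operatorname{asc}(w_t)\le x_t$.

Using these couplings as the transitions of a Markov chain gives a random nondecreasing sequence $\tilde Y_t\sim\mu_t$. Let $\tilde x_t$ indicate $\tilde Y_t>\tilde Y_{t-1}$, and let $\tilde z_t$ indicate $\tilde Y_t>L_t$. We obtain a random plan whose mean is $(y,x',z')\in\mathcal Q$ with $x'\le x$ and $z'\le z$. Switching a fixed-charge variable from 0 to 1 keeps a plan feasible. Hence $(y,x,z)\in\mathcal Q$. □

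**Theorem 4.** *Under (A1) and (A2), $\mathcal Q$ is described by the balance equations, the bounds $0\le x,z\le1$, and the interval inequalities (11). Finitely many of these inequalities suffice. Consequently they give a linear programming formulation of LSBI in its original variables for all costs. Likewise, $\mathcal P$ is described by the balance equations, $0\le x\le 1$, $z=1$, and (6).*

*Proof.* Let $0\le x,z\le1$. By Proposition 3 and Lemma 1(a), the point is in $\mathcal Q$ exactly when there are $\xi_{tI}\ge0$, $I\in\mathcal I_t$, with
$$\sum_I\xi_{tI}=x_t,\qquad \sum_I\delta(I)\xi_{tI}=y_t,\qquad \sum_t\sum_{I\ni v}\xi_{tI}=1,\qquad \sum_{t\le j}\sum_{I\ni v}\xi_{tI}\le z_j ,$$
where the last group is indexed as in (8). Assign the multipliers $\alpha_t$, $c_t$, $-\pi_v$ and $\gamma_{jv}\ge0$ to these four groups. By Farkas' lemma, the system is feasible exactly when the inequality in (11) holds for all multipliers satisfying
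$$\alpha_t\ge\sum_{v\in I}\Big(\pi_v-c_t\delta_v-\sum_{j=t}^{b_v-1}\gamma_{jv}\Big)\qquad\text{for all }t\text{ and }I\in\mathcal I_t.\tag{13}$$
These multipliers form a polyhedral cone, so it suffices to use a finite set of generators. Since $x\ge0$, each $\alpha_t$ may be lowered to the value in (11). When $z=1$, constraints (8) follow from (2), and the $\gamma_{jv}$ can be omitted. □

### 4.3. Separation

**Proposition 5.** *Inequalities (11) can be separated exactly by a linear program with $O(n^2)$ variables and constraints.*

*Proof.* Let $\beta_{tv}$ be the summand in (13). Condition (13) holds exactly when $\alpha_t\ge0$ and there are $\theta_{tv}$, $v\in V_t$, with
$$\alpha_t\ge\theta_{tv}\ge\beta_{tv},\qquad \theta_{tv}\ge\theta_{t,v-1}+\beta_{tv}\quad\text{if }v-1\in V_t .$$
Indeed, the least feasible $\theta_{tv}$ is the largest sum over an interval ending at $v$. For a given point with $x\ge0$, minimize the slack of (11) subject to these constraints, $\gamma\ge0$, and bounds $\pm1$ on $c,\pi,\gamma$. By homogeneity, the minimum is negative exactly when some inequality (11) is violated. □

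### 4.4. A special case: conflict-free costs

In this subsection $c$ is the cost vector (1). Let $\prec$ be a total order of $[0,n+1]$ by nondecreasing $c_t$, with ties broken in any way. Put $S_t=\{s:s\preceq t\}$.

**Definition 2.** A *conflict* is a triple of periods $r<t\le j\le n$ such that

1. $L_{t-1}<L_j<U_r<U_t$;
2. $r\prec t$;
3. either $g_j>0$, or $j<n$ and $j+1\prec t$.

Thus in a conflict, a cheaper period $r$ can supply demand beyond $j$, but its reach is shorter than that of $t$. In addition, there is a reason not to carry stock from $t$ past $j$.

**Theorem 6.** *If $\prec$ has no conflict, then for every $f$, LSBI is formulated by the linear program*
$$\min\big\{cy+fx+gz:\ Y_{n+1}=H,\ \ 0\le x,z\le1,\ \ (10),\ \ (9)\text{ for }S=S_t,\ t\in[0,n+1]\big\}.$$
*That is, this relaxation has the same optimal value as the minimum of $cy+fx+gz$ over $\mathcal Q$.*

*Proof.* Take a feasible point of the linear program. Raise $z_j$ to 1 whenever $g_j\le0$. This preserves feasibility and does not increase the cost. Following the greedy rule of Edmonds (1970), define
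$$w_{tv}=\rho_v(S_t)-\rho_v(S_t\setminus\{t\}),\qquad y'_t=\sum_v\delta_vw_{tv}.$$
We have $\rho_v(\emptyset)=0$, and (10) gives $\rho_v([0,n+1])=1$. So $(w,y')$ satisfies (2). By (9), $y'(S_t)\ge y(S_t)$ for all $t$. Both vectors sum to $H$, so summation by parts gives $cy'\le cy$. By Proposition 3, it remains to verify (8) and (5).

Fix $t\in W_v$ and a set $S$ not containing $t$. Subtract $x(S\cap[t+1,b_v])$ from every term of $\rho_v(S)$. Then group the terms according to whether adding $t$ to $S$ affects them:
$$A_v=\min\Big\{x(S\cap[a_v,t-1]),\ \min_{j\in[a_v,t-1]}\big(z_j+x(S\cap[j+1,t-1])\big)\Big\},$$
$$B_v=\min\Big\{1-x(S\cap[t+1,b_v]),\ \min_{j\in[t,b_v-1]}\big(z_j-x(S\cap[t+1,j])\big)\Big\}.$$
It follows that
$$\rho_v(S\cup\{t\})-\rho_v(S)=\min\{A_v+x_t,B_v\}-\min\{A_v,B_v\}=\min\{x_t,(B_v-A_v)^+\}.\tag{14}$$
This quantity cannot increase as $S$ grows. Telescoping along $\prec$ therefore gives $\sum_{t\in S}w_{tv}\le\rho_v(S)$ for every $S$. The choice $S=[0,j]$ yields (8).

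By (14), $w_{tv}\le x_t$. So (5) follows once we show that $w_t$ is unimodal. Take $S=S_t\setminus\{t\}$ and let $v$ vary over $V_t$. From the formulas above:

- Increasing $a_v$ from $r$ to $r+1$ does not increase $A_v$, and leaves it unchanged unless $r\prec t$.
- Increasing $b_v$ from $j$ to $j+1$ does not increase $B_v$, and leaves it unchanged unless $z_j<1$ or $j+1\prec t$.

Suppose $w_t$ is not unimodal. Then there are $v<v'<v''$ in $V_t$ with $w_{tv}>w_{tv'}<w_{tv''}$. By (14) and the monotonicity just noted, $B_{v'}<B_v$ and $A_{v''}<A_{v'}$.

The first inequality gives $j\in[b_v,b_{v'}-1]$ with $g_j>0$ or $j+1\prec t$. The second gives $r\in[a_{v'},a_{v''}-1]$ with $r\prec t$. Hence $r<t\le j\le n$ and
$$L_{t-1}<\lambda_v\le L_j<\lambda_{v'}\le U_r<\lambda_{v''}\le U_t .$$
If $j=n$ and $n+1\prec t$, then $b_{v''}=n+1$ and $B_{v''}\le1-x_{n+1}=0$, contrary to $w_{tv''}>0$. So $(r,t,j)$ is a conflict, a contradiction. □

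**Corollary 7.** *In each of the following cases, ties can be broken so that Theorem 6 applies.*

*(a) $c_{t-1}\ge c_t$ for every $t\in[1,n]$ with $u_{t-1}>d_t$, and $g$ is arbitrary.*

*(b) For some $k$, $c_0\ge\dots\ge c_k\le\dots\le c_n$, and $g_j\le0$ for all $j>k$.*

*(c) $u_{t-1}=d_t+u_t$ for all $t\in[1,n]$, and all costs are arbitrary.*

*Proof.* Let $r<t\le j\le n$ and $r\prec t$.

(a) Break ties in favor of later periods. Then $c_{s-1}<c_s$ for some $s\in[r+1,t]$. Hence $U_r\le U_{s-1}\le L_s\le L_j$, and condition 1 fails.

(b) Break ties in favor of periods closer to $k$. Then $t>k$, and condition 3 fails.

(c) Here $U_r=U_t$, and condition 1 fails. □

**Remark 2.** For Wagner-Whitin costs we may take $S_t=[t,n+1]$. Given (10), inequality (9) for this set becomes
$$i_{t-1}\ge\sum_{k=t}^nd_k\big(1-x([t,k])\big)^+ .$$
This recovers Theorem 11 of Atamtürk and Küçükyavuz (2005). Case (c) recovers the known tightness of the multicommodity relaxation for uncapacitated inventory. Case (b) allows costs that fall and then rise, with arbitrary bounds.

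**Example 1 (cont.)** Only the triple $(1,2,2)$ satisfies condition 1. Take the left side of (7) or (12) as the objective. The triple is then a conflict, through $3\prec2$ in the first case and through $g_2>0$ in the second. In both cases the relaxation has a gap of at least $\frac12$. So neither alternative in condition 3 can be dropped. □

## 5. Coefficients of the facets

Written in terms of $y$, the inequalities of Atamtürk and Küçükyavuz (2005) have at most two distinct order coefficients, as do the inequalities (9). One might hope that a similarly small choice of multipliers $c$ would suffice in Theorem 4. The next theorem rules this out, even for stationary data. It is in the spirit of the universality theorems of Billera and Sarangarajan (1996) and De Loera and Onn (2006), which concern other polytopes.

Let $e_t$ denote the unit vector of $y_t$.

**Theorem 8.** *Let $R'=\{(r,r')\in\mathbb R^k\times\mathbb R^{k'}:C(r,r')\le b\}$ be bounded, where $C$ is an integer matrix and $b\ge0$ is rational. Let $R$ be its projection onto $r$. Then there are an instance with $d_t=1$ and $u_t=u$ for all $t$, a point $\bar q\in\mathcal P$, a number $\varepsilon>0$, and distinct periods $s_1,t_1,\dots,s_k,t_k$ such that*
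$$\bar q+\varepsilon\sum_{h=1}^kr_h(e_{s_h}-e_{t_h})\in\mathcal P\iff r\in R .$$
*The bound $u$ depends only on $k+k'$. The horizon $n$ is at most the encoding length of $C$ times a polynomial in $k+k'$.*

The proof is in the Appendix. After a translation, every nonempty rational polytope has this form.

**Corollary 9.** *For every nonzero $\beta\in\mathbb Z^k$, there is an instance with unit demands and a constant inventory bound in which both $\mathcal P$ and $\mathcal Q$ have a facet whose order coefficients $c$ satisfy*
$$c_{s_h}-c_{t_h}=\theta\beta_h,\qquad h\in[1,k],$$
*for some $\theta\ne0$. In particular, for one fixed bound $u$, the ratio of two such differences can be $2^{\Omega(n)}$.*

*Proof.* Apply Theorem 8 to $R=\{r:-1\le r_h\le 1,\ \beta r\le0\}$. This polytope is full-dimensional, and $\beta r\le0$ defines one of its facets. Restricting a facet description of $\mathcal P$ or $\mathcal Q$ to the affine space in Theorem 8 gives a description of $R$. The equations restrict to trivial ones, so some facet inequality restricts to a positive multiple of $\beta r\le0$. For the last claim, take $\beta=(1,2^N)$. Then $u$ is a constant and $n=O(N)$. □

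## 6. Concluding remarks

Bounding the ascent of each order makes the multicommodity formulation of LSBI tight, and its projection describes the convex hull for all costs. For conflict-free costs, the closed-form cut and covering inequalities already suffice. For general costs, every complete description must contain inequalities with arbitrary coefficient ratios.

We have not characterized which multipliers in (11) give facets, and our separation method solves a linear program. A combinatorial separation algorithm and a computational evaluation of the interval inequalities remain open.

## 7. Appendix: Proof of Theorem 8

We first check the inequalities of $R'$ by a sequence of very simple linear steps. We then reproduce these steps on a face of $\mathcal P$. Layers are not used here, and auxiliary symbols are local to this section.

### 7.1. Programs

A *program* of width $K$ is a list of steps $s\in[1,T]$. Step $s$ has

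- a position $\kappa=\kappa_s\in[1,K-3]$;
- an input term $\nu_s\in\{0,\pm r_1,\dots,\pm r_k\}$;
- possibly infinite bounds $\underline\sigma^s\le0\le\overline\sigma^s$ on a vector in $\mathbb R^K$.

A *run* on input $r$ is a sequence $\sigma^0,\dots,\sigma^T\in\mathbb R^K$ with $\sigma^0=\sigma^T=0$ and $\underline\sigma^s\le\sigma^s\le\overline\sigma^s$. In addition, $\sigma^s-\sigma^{s-1}$ must vanish outside $[\kappa,\kappa+3]$, and on those four coordinates it must equal
$$\nu_s(-1,1,0,0)+\theta_s(1,-3,3,-1)\qquad\text{for some }\theta_s\in\mathbb R.\tag{15}$$

**Lemma 10.** *There is a program of width $K=12(k+k'+3)$ whose runs on input $r$ correspond to the points $(r,r')\in R'$ and depend linearly on them. Each $r_h$ occurs in exactly two steps, with the same position and opposite signs. The length $T$ is at most the encoding length of $C$ times a polynomial in $k+k'$.*

*Proof.* Let *cell* $j$ hold $\tau_j$, the sum of the $\theta_s$ used so far at position $j$. Apart from the input terms,
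$$\sigma_j=\tau_j-3\tau_{j-1}+3\tau_{j-2}-\tau_{j-3}.$$
For $j\in[\ell,\ell+3]$, write $j\leftarrow[\ell,\ell+3]$ for the step at position $j$ with no input and with the bound $\sigma_{\ell+3}=0$. It overwrites cell $j$ with the unique value that makes the third difference of the four cells vanish. Any sequence of such steps can be translated or reflected.

We keep $k+k'+2$ *registers* in cells $12,24,\dots$. All other cells are zero between operations. Below, cells are numbered relative to the place of the operation.

*Moving and erasing.* The steps $3\leftarrow[0,3]$ and $0\leftarrow[-1,2]$ move an isolated value from cell 0 to cell 3. The step $0\leftarrow[-3,0]$ erases an isolated value in cell 0.

*Subtracting.* Let cells 0 to 7 hold $(A,0,0,B,0,0,0,0)$, and put $E=(B-A)/3$. Apply the following steps.

| Step | Cells 0 to 7 afterwards |
|---|---|
| $2\leftarrow[0,3]$ | $(A,0,E,B,0,0,0,0)$ |
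| $3\leftarrow[3,6]$ | $(A,0,E,0,0,0,0,0)$ |
| $5\leftarrow[2,5]$ | $(A,0,E,0,0,E,0,0)$ |
| $2\leftarrow[1,4]$ | $(A,0,0,0,0,E,0,0)$ |
| $3\leftarrow[3,6]$ | $(A,0,0,A-B,0,E,0,0)$ |
| $5\leftarrow[4,7]$ | $(A,0,0,A-B,0,0,0,0)$ |

Combined with moves, this performs $(A,B)\mapsto(A,A-B)$ on adjacent registers. Its reflection performs $(A,B)\mapsto(B-A,B)$. Using an empty cell as $A$ negates a register. The composition
$$(A,B)\mapsto(A,A-B)\mapsto(-B,A-B)\mapsto(-B,-A),$$
followed by two negations, swaps adjacent registers. Hence any register can be added to or subtracted from any other in $O(k+k')$ steps.

*Loading.* To load $r_h$ into an empty register at cell 3, use three steps.

1. A step at position 0 with input $r_h$ and bound $\sigma_0=0$ sets $\tau_0=r_h$.
2. The step $3\leftarrow[0,3]$ sets $\tau_3=r_h$, because the input term does not affect $\sigma_3$.
3. A step at position 0 with input $-r_h$ and bound $\sigma_0=0$ cancels the input term and resets $\tau_0$.

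To load an arbitrary value $r'_h$, use a step with no input and no bounds.

The program begins by loading $r$ and $r'$. It then evaluates each row of $C(r,r')$ in one spare register by Horner's rule on the binary digits of the coefficients, using the other spare register for doubling. If the result is in cell $j$, then $\sigma_j=\tau_j$. We attach the corresponding entry of $b$ to the last step as an upper bound on $\sigma_j$, and then erase the result. At the end all registers are erased, so $\sigma^T=0$. The only free choices in a run are the values $r'$, and the run is feasible exactly when $C(r,r')\le b$. □

### 7.2. A face of $\mathcal P$

Take the program of Lemma 10 and set
$$D=4K+2,\qquad W=(2K+1)D,\qquad u=W-1,\qquad n=W+2D(2T+1)K+D .$$
With unit demands we have $t\le Y_t\le t+u$. So an order in period $t$ lies in the *range* from $t-1$ to $t-1+W$. We call an order *full* if it covers the whole range.

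A *slot* $J$ is a closed segment of levels from a *start* $v_J$ to the *end* $v_J+4\ell_J$. We call $\ell_J$ its *size*. There are two kinds of slots.

- For $l\in[0,2T]$ and $j\in[1,K]$, slot $(l,j)$ has start $W+2D(lK+j)$, size $j$, and $\eta_J=0$.
- For each step $s$, an *extra* slot starts halfway between the starts of $(2s-1,\kappa_s)$ and $(2s-1,\kappa_s+1)$. It has size $\kappa_s+\frac32$ and $\eta_J=\frac34$.

The slots are disjoint, have even integer endpoints, and lie strictly between $u$ and $n$.

For $l\in[1,2T]$ and $j\in[1,K]$, let the *active period* $\langle l,j\rangle$ be the even number $v_{(l-1,j)}$. We say that it belongs to *row* $l$. Its range contains all slots from $(l-1,j)$ to $(l,j)$ and meets no others.

Each active period $t$ receives two numbers $(\mu_t,\mu'_t)$. For each step $s$, with $\kappa=\kappa_s$, period $\langle2s-1,\kappa+1\rangle$ receives $(\kappa,\kappa+1)$, and period $\langle2s-1,\kappa+2\rangle$ receives $(\kappa+2,\kappa+3)$. Every other active period $\langle l,j\rangle$ is *ordinary* and receives $(j,j)$.

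For each slot $J$ in the range of $t$,
$$(\ell_J-\mu_t)(\ell_J-\mu'_t)-\eta_J\ge0.\tag{16}$$
For slots of integer size this is clear. The extra slot of step $s$ gives equality at the two non-ordinary periods of that step. Every other active period whose range contains it is ordinary with $|j-\ell_J|\ge\frac32$, so the inequality is strict there.

Call $J$ and $t$ *incident* if $J$ is in the range of $t$ and (16) is tight. The incidences are as follows, with $\kappa=\kappa_s$.

| Period | Incident slots |
|---|---|
| ordinary $\langle l,j\rangle$ | $(l-1,j)$, $(l,j)$ |
| $\langle2s-1,\kappa+1\rangle$ | $(2s-2,\kappa+1)$, $(2s-1,\kappa)$, extra, $(2s-1,\kappa+1)$ |
| $\langle2s-1,\kappa+2\rangle$ | $(2s-2,\kappa+2)$, $(2s-2,\kappa+3)$, extra, $(2s-1,\kappa+2)$ |

For each incident pair, define a plan $q^{Jt}$ with $z=1$. It starts at $Y_0=v_J\bmod W$ and places a full order whenever stock runs out, until it reaches level $v_J$. It orders exactly the slot $J$ in period $t$. Afterwards it again places a full order whenever stock runs out. Only the ordering periods have $x=1$.

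This plan is feasible because $J$ lies in the range of $t$. All its full orders fall in odd periods. Outside the active periods, its coordinates depend only on $J$.

**Lemma 11.** *Let $\bar q=\sum\bar\xi_{Jt}q^{Jt}$ be a convex combination of these plans. Let $\Delta$ be a change of $y$ supported on active periods, with $\sum_t\Delta_t=\sum_t(\mu_t+\mu'_t)\Delta_t=0$. Then $\bar q+\Delta\in\mathcal P$ if and only if some $\zeta\ge-\bar\xi$, indexed by the incident pairs, satisfies*
$$\sum_t\zeta_{Jt}=0\ \ \text{for each }J,\qquad \sum_J\zeta_{Jt}=0\ \text{ and }\ \sum_J4\ell_J\zeta_{Jt}=\Delta_t\ \ \text{for each }t.\tag{17}$$

*Proof.* If $\zeta$ exists, then $\bar q+\Delta=\sum(\bar\xi_{Jt}+\zeta_{Jt})q^{Jt}\in\mathcal P$.

For the converse, let $\mathcal F$ be the face of $\mathcal P$ on which $y_t=Wx_t$ for odd $t\in[1,n]$, and $x_t=0$ for even inactive $t\in[1,n]$. Put $B=KW$. Define $\varphi(Y)$ to be $-B\,|\{J:v_J\le Y\}|$ plus a correction. The correction is $-B$ at the start of a slot, $B+\eta_J-\ell_J^2$ at the end of slot $J$, and zero elsewhere. The correction at an end lies between $0$ and $B$.

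We claim that for $Y\le Y'$ in the range of an active period $t$,
$$\varphi(Y')-\varphi(Y)\le2B+\mu_t\mu'_t-\tfrac14(\mu_t+\mu'_t)(Y'-Y),\tag{18}$$
with equality exactly when $Y$ and $Y'$ are the start and end of an incident slot.

If they are the start and end of one slot, the slack in (18) is the left side of (16). Otherwise, the left side of (18) is at most $B$. This is immediate if $Y$ is not a start or $Y'$ is not an end. In the remaining case $Y'$ ends a later slot, and the counting term drops by at least $B$. The right side of (18) is at least $2B-KW/2>B$. This proves the claim.

The difference $\varphi(Y_n)-\varphi(Y_0)$ is the same constant $\Phi$ for every plan. Summing over the periods shows that every plan in $\mathcal F$ satisfies
$$\Phi\le\sum_{t\text{ odd}}\big(\varphi(t-1+W)-\varphi(t-1)\big)x_t+\sum_{t\text{ active}}\Big((2B+\mu_t\mu'_t)x_t-\tfrac14(\mu_t+\mu'_t)y_t\Big).\tag{19}$$
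Equality holds exactly when every active period with $x_t=1$ orders an incident slot. Thus $\bar q$ satisfies (19) with equality, and so does $\bar q+\Delta$.

Suppose $\bar q+\Delta\in\mathcal P$. Then it lies in $\mathcal F$ and is a convex combination of plans in $\mathcal F$ that are tight for (19). Let $\xi_{Jt}$ be the total weight of those plans in which period $t$ orders slot $J$. Then
$$\sum_J\xi_{Jt}=\bar x_t,\qquad \sum_J4\ell_J\xi_{Jt}=\bar y_t+\Delta_t .$$

Since $Y_0<v_J<Y_n$, a plan has a positive order ending at $v_J$ exactly when it has one starting there. In the plans considered, the only order that can end there is the full order in period $v_J-W+1$. The only orders that can start there are the full order in period $v_J+1$ and the orders of slot $J$. Hence
$$\sum_t\xi_{Jt}=\bar x_{v_J-W+1}-\bar x_{v_J+1}.$$
The same identities, with $\Delta=0$, hold for $\bar\xi$. Therefore $\zeta=\xi-\bar\xi$ satisfies (17). □

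### 7.3. Completion of the proof

Given $r$, put $\Delta_t=4\nu_s$ for $t=\langle2s-1,\kappa_s+1\rangle$, $s\in[1,T]$, and $\Delta_t=0$ for all other $t$. By Lemma 10, $\Delta=4\sum_hr_h(e_{s_h}-e_{t_h})$ for distinct periods $s_h,t_h$. The two periods for each $h$ have the same $(\mu,\mu')$. So every multiple of $\Delta$ meets the hypotheses of Lemma 11.

We show that the solutions of (17) correspond to the sequences that satisfy (15) and $\sigma^0=\sigma^T=0$.

Given $\zeta$, let $\sigma(l)_j$ be the total of $\zeta$ over the incidences of slot $(l,j)$ with periods in row $l$. By (17), its total over row $l+1$ is $-\sigma(l)_j$. In particular, $\sigma(0)=\sigma(2T)=0$. The two values at an ordinary period are opposite. Even rows contain only ordinary periods, so $\sigma(2s)=\sigma(2s-1)$. Call this vector $\sigma^s$, and put $\sigma^0=0$.

In row $2s-1$, add up the values of each period by slot size. Ordinary periods contribute zero. At the other two periods, (17) forces the following totals for some $\theta_s$ and $\theta_s'$:

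- $(\theta_s-\nu_s,\ \nu_s-3\theta_s,\ 2\theta_s)$ on the sizes $\kappa,\ \kappa+1,\ \kappa+\frac32$;
- $(-2\theta'_s,\ 3\theta'_s,\ -\theta'_s)$ on the sizes $\kappa+\frac32,\ \kappa+2,\ \kappa+3$.

The equation of the extra slot gives $\theta'_s=\theta_s$. The total on size $j$ over the row is $\sigma^s_j-\sigma^{s-1}_j$, which proves (15).

Conversely, given such a sequence, the following values satisfy (17). They are listed in the order of the incidence table.

| Period | Values of $\zeta$ |
|---|---|
| $\langle2s-1,\kappa\rangle$ | $-\sigma^{s-1}_\kappa,\ \ \sigma^{s-1}_\kappa$ |
| $\langle2s-1,\kappa+1\rangle$ | $-\sigma^{s-1}_{\kappa+1},\ \ \theta_s-\nu_s,\ \ 2\theta_s,\ \ \sigma^s_{\kappa+1}$ |
| $\langle2s-1,\kappa+2\rangle$ | $-\sigma^{s-1}_{\kappa+2},\ \ -\theta_s,\ \ -2\theta_s,\ \ \sigma^s_{\kappa+2}$ |
| any other $\langle2s-1,j\rangle$, and $\langle2s,j\rangle$ | $-\sigma^s_j,\ \ \sigma^s_j$ |

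It remains to impose the bounds of the program. Since $R'$ is bounded, Lemma 10 gives an integer $M>0$ that bounds the absolute values of these entries over all runs. Replace the infinite bounds of the program by $\pm M$. This changes no run.

Give weight $M$ to every incidence of a period in an odd row. Give the two incidences of $\langle2s,j\rangle$ the weights $\overline\sigma^s_j$ and $-\underline\sigma^s_j$, in this order. Let $\varepsilon_0$ be the reciprocal of the total weight, and let $\bar\xi$ be $\varepsilon_0$ times the weights.

The condition $\varepsilon_0\zeta\ge-\bar\xi$ on the even rows says exactly that $\underline\sigma^s\le\sigma^s\le\overline\sigma^s$. On the odd rows it holds for every run, by the choice of $M$. By Lemma 11, $\bar q+\varepsilon_0\Delta\in\mathcal P$ if and only if there is a run on input $r$. By Lemma 10, this holds if and only if $r\in R$. Take $\varepsilon=4\varepsilon_0$. Finally, $u=2(2K+1)^2-1$ and $n=O(TK^2)$, as required. □
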